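# A Short Convergence Proof for the Single Loop Gaussian Homotopy Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single loop Gaussian homotopy (SLGH) method of Iwakiri, Wang, Ito and Takeda takes gradient steps on a Gaussian smoothing of a non-convex function $f$ while the smoothing parameter decreases. Their main theorem states that it finds an $\epsilon$-stationary point in $O(d^{3/2}/\epsilon^2)$ iterations, and in $O(1/\epsilon^2)$ iterations when the rate of decrease is tuned. Existing proofs track the smoothed function, which changes at every step. We track $f$ itself. The theorem then follows from Jensen's inequality, one completed square and a telescoping sum, and the first bound improves to $O(d/\epsilon^2)$. One further lemma gives their five stochastic and zeroth-order theorems, with the same step sizes and output rules and under weaker assumptions. The ingredients come from the analysis of inexact gradient methods, and all are proved here.

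## 1 Introduction

We study the problem
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x)$$
for a smooth non-convex $f$, together with its stochastic version $f(x)=\mathbb E_\xi[\bar f(x;\xi)]$. The goal is an $\epsilon$-stationary point, meaning a point with $\|\nabla f(x)\|\le\epsilon$.

Gaussian homotopy (GH) methods replace $f$ by a smoothed function $F(x,t)$ and drive $t$ to zero. The SLGH method of Iwakiri et al. [1] shrinks $t$ by a factor $\gamma$, or faster, after every gradient step. The main result of [1] is that a suitable $\gamma$ gives the same iteration complexity as gradient descent. Its basic form is [1, Theorem 3.4], and five more theorems extend it to other oracles. We reprove all six.

**Table 1.** Orders of the iteration complexity. "Error" means that function values are known only up to a bounded error.

| Oracle | Theorem in [1] | Theorem here | Any $\gamma$, in [1] | Any $\gamma$, here | Tuned $\gamma$, both |
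|---|---|---|---|---|---|
| First-order, deterministic | 3.4 | 3.1 | $d^{3/2}/\epsilon^2$ | $d/\epsilon^2$ | $1/\epsilon^2$ |
| First-order, stochastic | 3.5 | 3.3 | $d/\epsilon^4+d^{3/2}/\epsilon^2$ | $1/\epsilon^4+d/\epsilon^2$ | $1/\epsilon^4$ |
| Zeroth-order, deterministic | 4.1 | 4.1 | $d^2/\epsilon^2$ | $d^2/\epsilon^2$ | $d/\epsilon^2$ |
| Zeroth-order, stochastic | 4.2 | 4.1 | $d^2/\epsilon^4$ | $d/\epsilon^4+d^2/\epsilon^2$ | $d/\epsilon^4$ |
| Error, deterministic | C.1 | 4.1 | $d^3/\epsilon^2$ | $d^2/\epsilon^2$ | $d/\epsilon^2$ |
| Error, stochastic | C.2 | 4.1 | $d^2/\epsilon^4+d^3/\epsilon^2$ | $d/\epsilon^4+d^2/\epsilon^2$ | $d/\epsilon^4$ |

**Related research on the GH method.** The homotopy idea goes back to Blake and Zisserman [2], and Hazan et al. [3] analyzed a double loop version for a special class of functions. For general smooth functions, [1] adapts the approach of [4, 5] and proves descent for $F(\cdot,t_k)$. This takes three auxiliary estimates: smoothness of $F$ in $x$, control of $F$ as $t$ changes, and a comparison of $\nabla_xF$ with $\nabla f$. Starnes, Dereventsov and Webster [6] and Starnes and Webster [7] weakened the assumptions but kept this structure. The deterministic bound in [6, Proposition 3.4] is $O(d^3/\epsilon^2)$.

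**Motivation for this work.** The conclusion concerns $f$ alone. If SLGH is read as gradient descent on $f$ with an error in the gradient, the first two estimates are not needed, and the third takes one line. This viewpoint is classical for inexact gradient methods [8, 9], and the one-line estimate is also known [10]. We are not aware of an earlier proof of the SLGH theorems along these lines. Appendix A gives detailed credit.

**Contributions.**

(1) We prove [1, Theorem 3.4] in three displayed lines and without lemmas (Appendix B.1). The original proof rests on four lemmas.

(2) We derive the other five theorems from one lemma, whereas [1] has six separate convergence proofs and twelve lemmas. Our zeroth-order proof uses neither the smoothed function nor Gaussian integration by parts.

(3) The shorter argument improves five of the six bounds for arbitrary $\gamma$. It also tolerates errors in the function values of order $\epsilon^2/d^2$, in place of $\epsilon^2/d^3$.

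## 2 Standard Gaussian homotopy methods

**Notation.** The norm is Euclidean, $u\sim\mathcal N(0,\mathrm I_d)$, and $0<\epsilon\le1$. We write $\mathbb E_k$ for expectation conditional on the samples drawn before iteration $k$. A function is $L_1$-smooth if its gradient is $L_1$-Lipschitz.

**Definition 2.1.** The Gaussian smoothings of $f$ and $\bar f$ are
$$F(x,t)=\mathbb E_u[f(x+tu)],\qquad \bar F(x,t;\xi)=\mathbb E_u[\bar f(x+tu;\xi)].$$

A standard GH method runs an inner solver on $F(\cdot,t)$ for each $t$ in a decreasing sequence.

Integrating the gradient along a segment shows that an $L_1$-smooth function $h$ satisfies
$$|h(x+v)-h(x)-\langle\nabla h(x),v\rangle|\le\tfrac{L_1}{2}\|v\|^2.\tag{1}$$
Averaging (1) over a random $h$ with integrable values and gradients shows that the gradient commutes with the expectation. In particular, $\nabla_xF(x,t)=\mathbb E_u[\nabla f(x+tu)]$.

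## 3 Single loop Gaussian homotopy algorithm

**Assumption A1.** The function $f$ is $L_1$-smooth and $f^*:=\inf f>-\infty$. In the stochastic setting, every $\bar f(\cdot;\xi)$ is $L_1$-smooth.

The paper [1] also assumes that $f$ is Lipschitz and that $\sup_x\mathbb E_u|f(x+tu)|<\infty$. As noted in [6], the latter makes $f$ bounded, because (1) gives $|F(x,t)-f(x)|\le L_1dt^2/2$.

### 3.1 Motivation

If $f$ is not constant and $t>0$, then $F(x,t)-f^*=\mathbb E_u[f(x+tu)-f^*]>0$. Thus $F$ can be minimized only at $t=0$. This is [1, Theorem 3.1], and it leads its authors to treat $F$ as the objective. That view is useful for designing the update of $t$. For convergence, it is enough that $\nabla_xF$ differs from $\nabla f$ by a multiple of $t$, and that $t$ decays geometrically.

### 3.2 SLGH algorithm

From $x_1$ and $t_1>0$, SLGH iterates
$$x_{k+1}=x_k-\beta G_k,\qquad G_k=\begin{cases}\nabla_xF(x_k,t_k)&\text{(deterministic)},\\ \nabla_x\bar F(x_k,t_k;\xi_k)&\text{(stochastic)},\end{cases}$$
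with i.i.d. samples $\xi_k$. The variant $\mathrm{SLGH_r}$ sets $t_{k+1}=\gamma t_k$. The variant $\mathrm{SLGH_d}$ sets $t_{k+1}=\max\{\min\{t_k-\eta D_k,\gamma t_k\},\tau\}$. Here $\eta$ is a step size, $D_k$ is $\partial F/\partial t$ or an estimate of it, and $\tau>0$ is a sufficiently small floor, called $\epsilon'$ in [1].

We use only that $t_k$ is determined before iteration $k$ and that
$$0<t_k\le\max\{\gamma^{k-1}t_1,\tau\},\tag{2}$$
where $\tau=0$ for $\mathrm{SLGH_r}$. For a run of $T$ iterations, fix an integer $0\le k_0<T$ and put $N=T-k_0$. By (2),
$$\frac1N\sum_{k=k_0+1}^Tt_k^2\le S:=\frac{t_1^2\gamma^{2k_0}}{(1-\gamma^2)N}+\tau^2.\tag{3}$$

### 3.3 Convergence analysis for SLGH

As in [1], we assume $\gamma\le\bar\gamma$ for a fixed $\bar\gamma<1$. Let $\Delta$ be an upper bound on $\mathbb E[f(x_{k_0+1})]-f^*$. The constants $c$ (small), $C$ (large) and those in $O(\cdot)$ may depend on $L_1,t_1,\bar\gamma,\Delta$ and the noise level $\sigma$ below. They do not otherwise depend on $d$ or $\epsilon$.

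The proofs in [1] absorb the same gap $f(x_{k_0+1})-f^*$ into their constants. Under the assumptions of [1], $\Delta=\sup f-f^*$ works for every $k_0$. For $k_0=0$, the initial gap suffices. Appendix C shows that the tuned bound would be false if its constant could depend on the initial gap only.

Tuning $\gamma$ matters only through the index $k_*:=\lceil\log_\gamma d^{-1/2}\rceil$. For any $a,K>0$,
$$d\gamma^{2k_*}\le1,\qquad\text{and}\qquad\gamma\le d^{-a/K}\ \Longrightarrow\ k_*\le\lceil K/(2a)\rceil.\tag{4}$$

The proofs of the following results are in Appendix B.

**Theorem 3.1 (Convergence of SLGH, deterministic setting).** *Assume A1 and take $\beta=1/L_1$. Let $\hat x$ minimize $\|\nabla f\|$ among $x_1,\dots,x_T$. For every $k_0<T$,*
$$\|\nabla f(\hat x)\|^2\le\frac{2L_1\Delta}{N}+L_1^2dS.\tag{5}$$
*Consequently, if $\tau\le c\epsilon/\sqrt d$, then $T=O(d/\epsilon^2)$ iterations give $\|\nabla f(\hat x)\|\le\epsilon$ for any $\gamma$. If also $\gamma\le d^{-\Omega(\epsilon^2)}$, then $T=O(1/\epsilon^2)$ iterations suffice.*

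The stochastic setting needs the usual variance bound.

**Assumption A2.** For all $x$, $\mathbb E_\xi[\bar f(x;\xi)]=f(x)$ and $\mathbb E_\xi\|\nabla\bar f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

By the remark after (1), Assumptions A1 and A2 give
$$\mathbb E_\xi[\nabla\bar f(x;\xi)]=\nabla f(x),\qquad\mathbb E_\xi\|\nabla\bar f(x;\xi)\|^2\le\|\nabla f(x)\|^2+\sigma^2.\tag{6}$$
In the deterministic setting we put $\bar f=f$ and $\sigma=0$.

Each remaining oracle is an unbiased estimate $H_k$ of $\nabla f(x_k)$ plus a remainder $R_k$ proportional to $t_k$. The next lemma treats them together.

**Lemma 3.2.** *Assume A1, and let $m,\kappa\ge1$ and $M>0$. Put*
$$(\beta,K)=\begin{cases}\left(\dfrac1{mL_1},\ \dfrac m{\epsilon^2}\right)&\text{(deterministic)},\\[2ex] \left(\min\left\{\dfrac1{mL_1},\dfrac1{\sqrt{mN}}\right\},\ \dfrac m{\epsilon^4}\right)&\text{(stochastic)}.\end{cases}$$
*Let $x_{k+1}=x_k-\beta_k(H_k+R_k)$. Suppose that $\beta_k\in[\beta/\kappa,\beta]$ and $t_k$ are determined before iteration $k$, that (2) holds, and that*
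$$\mathbb E_kH_k=\nabla f(x_k),\qquad\mathbb E_k\|H_k\|^2\le m\big(\|\nabla f(x_k)\|^2+\sigma^2\big),\tag{7}$$
$$\|\mathbb E_kR_k\|\le Mt_k,\qquad\mathbb E_k\|R_k\|^2\le mM^2t_k^2.\tag{8}$$
*Draw $\hat x$ uniformly from $x_{k_0+1},\dots,x_T$. If $M\tau\le c\epsilon$ and $N\ge C(K+M^2\gamma^{2k_0}/\epsilon^2)$, then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. Here $c$ and $C$ may also depend on $\kappa$.*

**Theorem 3.3 (Convergence of SLGH, stochastic setting).** *Assume A1 and A2. Take $\beta=\min\{1/L_1,1/\sqrt N\}$ and $\tau\le c\epsilon/\sqrt d$, and draw $\hat x$ uniformly from $x_{k_0+1},\dots,x_T$. Then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ whenever*
$$T\ge k_0+C\left(\frac1{\epsilon^4}+\frac{d\gamma^{2k_0}}{\epsilon^2}\right).\tag{9}$$
*Thus $T=O(1/\epsilon^4+d/\epsilon^2)$ suffices for any $\gamma$ and any $k_0=O(1/\epsilon^4)$. If $\gamma\le d^{-\Omega(\epsilon^4)}$, then $k_*=O(1/\epsilon^4)$, and $T=O(1/\epsilon^4)$ suffices for any $k_0$ with $k_*\le k_0=O(1/\epsilon^4)$.*

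## 4 Zeroth-order single loop Gaussian homotopy algorithm

### 4.1 ZOSLGH algorithm

Now only the values of a measurable function $\tilde f$ are available, where $|\tilde f(x;\xi)-\bar f(x;\xi)|\le\nu$ everywhere. Exact values correspond to $\nu=0$. With fresh independent samples $\xi_k$ and $u_k\sim\mathcal N(0,\mathrm I_d)$, ZOSLGH iterates
$$x_{k+1}=x_k-\beta_kG_k,\qquad G_k=\frac{\tilde f(x_k+t_ku_k;\xi_k)-\tilde f(x_k;\xi_k)}{t_k}\,u_k.$$
It updates $t_k$ as in Section 3.2, except that for $\nu>0$ both variants use the floor $\tau=\sqrt\nu$. So (2) still holds.

The step sizes of [1] are
$$\beta_k=\frac1{(d+4)\Lambda_k}\ \ \text{(deterministic)},\qquad\beta_k=\min\left\{\frac1{(d+4)\Lambda_k},\frac1{\sqrt{(d+4)N}}\right\}\ \ \text{(stochastic)}.$$
For exact values, $\Lambda_k=2L_1$. With errors, $\Lambda_k=16L_1(t_k)$, where $L_1(t)=L_1+2\nu/t^2$ is the smoothness constant used in [1, Appendix C].

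### 4.2 Convergence analysis for ZOSLGH

**Theorem 4.1 (Convergence of ZOSLGH, all four settings).** *Assume A1. Put $K=d/\epsilon^2$ in the deterministic setting. In the stochastic setting, assume A2 as well and put $K=d/\epsilon^4$. Let $\tau\le c\epsilon/d$, which for $\nu>0$ means $\nu\le c^2\epsilon^2/d^2$. Draw $\hat x$ uniformly from $x_{k_0+1},\dots,x_T$. Then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ whenever*
$$T\ge k_0+C\left(K+\frac{d^2\gamma^{2k_0}}{\epsilon^2}\right).\tag{10}$$
*Thus $T=O(K+d^2/\epsilon^2)$ suffices for any $\gamma$ and any $k_0=O(K)$. If $\gamma\le d^{-\Omega(1/K)}$, then $k_*=O(K)$, and $T=O(K)$ suffices for any $k_0$ with $k_*\le k_0=O(K)$.*

The bounds (9) and (10) hold for every $k_0$, so they cover the particular choice $k_0=\min\{k_1,k_2\}$ made in [1]. There $k_1$ has the order of the tuned complexity, and in the tuned case the constants in $k_1,k_2$ are taken so that $\gamma^{k_0}=O(d^{-1/2})$. Substituting these two facts in (9) and (10) gives the last five rows of Table 1 for the output rules of [1].

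## 5 Summary and future work

All six convergence theorems for SLGH follow from Taylor's inequality (1) for the original objective, with the smoothing treated as a geometrically decaying error. Like the theorems of [1], ours guarantee stationarity only. Explaining why smoothing often leads to better stationary points would require an argument that uses the shape of $F$.

## A Related work

**Inexact gradient methods.** Descent on $f$ under gradient errors is classical [8]. The closest general result is that of Ajalloeian and Stich [9, Section 4.1], and our inequalities (12) and (13) are variants of their descent lemma. They also treat the Gaussian zeroth-order estimator, with fixed $t$ and with moment bounds imported from [4]. That application does not yield [1, Theorem 4.1]. It requires $\beta\le1/((4d+17)L_1)$, which excludes the step size of [1], and its squared bias has order $d^3t^2$ where we need $d^2t^2$.

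**Bias of Gaussian smoothing.** Inequality (11) is the noiseless case of [10, (2.10)] and goes back to Maggiar et al. [11]. The analyses [1, 6, 7] use estimates in the style of [4], which have $d^3$ in place of $d$.

**Zeroth-order techniques.** Kozak et al. [12] write a finite difference as a directional derivative plus a Taylor remainder, and prove descent on $f$ for orthogonal directions and varying $t$. The same splitting appears for Gaussian directions in [13, Appendix B.7]. Jongeneel et al. [14] use the smoothness of $f$ with a decaying parameter for a complex-step estimator. Appendix B.2 uses this known splitting.

## B Proofs for the theorems and lemma in Sections 3 and 4

Throughout, $g_k=\nabla f(x_k)$.

### B.1 First-order SLGH algorithm

**Proof for Theorem 3.1.** By Jensen's inequality,
$$\|G_k-g_k\|^2\le\mathbb E_u\|\nabla f(x_k+t_ku)-\nabla f(x_k)\|^2\le L_1^2t_k^2\,\mathbb E\|u\|^2=L_1^2dt_k^2.\tag{11}$$
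Applying (1) to $f$ with $v=-G_k/L_1$ gives
$$2L_1\big(f(x_{k+1})-f(x_k)\big)\le\|G_k\|^2-2\langle g_k,G_k\rangle=\|G_k-g_k\|^2-\|g_k\|^2.\tag{12}$$
Sum (12) over $k_0<k\le T$ and use (11) and (3):
$$N\|\nabla f(\hat x)\|^2\le\sum_{k=k_0+1}^T\|g_k\|^2\le2L_1\Delta+L_1^2dNS.$$
This is (5). If $L_1^2d\tau^2\le\epsilon^2/2$, the right side of (5) is at most $\epsilon^2$ once $N\ge C(1+d\gamma^{2k_0})/\epsilon^2$. Take $k_0=0$ for the first complexity bound. For the second, take $k_0=k_*$ and use (4) with $K=1/\epsilon^2$. $\square$

**Proof for Lemma 3.2.** Put $\delta=Mt_k$. We apply (1) to the step, together with $\|H+R\|^2\le\frac32\|H\|^2+3\|R\|^2$ and the bounds (7) and (8):
$$\begin{aligned}\frac{\mathbb E_kf(x_{k+1})-f(x_k)}{\beta_k}&\le-\|g_k\|^2+\delta\|g_k\|+mL_1\beta_k\left(\tfrac34\|g_k\|^2+\tfrac34\sigma^2+\tfrac32\delta^2\right)\\&\le-\tfrac18\|g_k\|^2+\tfrac72\delta^2+\tfrac34mL_1\beta\sigma^2.\end{aligned}\tag{13}$$
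The second line uses $mL_1\beta_k\le1$ and $\delta\|g_k\|\le\frac18\|g_k\|^2+2\delta^2$. By induction, (13) also shows that each $f(x_k)$ is integrable.

Multiply (13) by $8\beta_k/\beta\in[8/\kappa,8]$, take expectations, and average over $k_0<k\le T$. By (3),
$$\frac1\kappa\,\mathbb E\|\nabla f(\hat x)\|^2\le\frac{8\Delta}{\beta N}+6mL_1\beta\sigma^2+28M^2S.$$
The first two terms are $O(m/N)$ in the deterministic setting and $O(m/N+\sqrt{m/N})$ in the stochastic setting. The last is $O(M^2\gamma^{2k_0}/N+M^2\tau^2)$. For suitable $c$ and $C$, the hypotheses on $\tau$ and $N$ therefore give $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. Jensen's inequality finishes the proof. $\square$

**Proof for Theorem 3.3.** Let $H_k=\nabla\bar f(x_k;\xi_k)$ and $R_k=G_k-H_k$. Then (7) with $m=1$ is (6). Inequality (11) for $\bar f(\cdot;\xi_k)$ gives $\|R_k\|\le L_1\sqrt d\,t_k$, so (8) holds with $M=L_1\sqrt d$. Lemma 3.2 with $\kappa=1$ yields (9), and (4) gives the tuned bound. $\square$

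### B.2 Zeroth-order SLGH algorithm

**Proof for Theorem 4.1.** Take $c\le t_1$, so that $\nu\le t_k^2$ for all $k$, including $k=1$. Put
$$m=d+4,\qquad M=\tfrac12L_1m+2,\qquad\kappa=16(1+2/L_1).$$
Then $L_1\le\Lambda_k\le\kappa L_1$, so $\beta_k\in[\beta/\kappa,\beta]$ with $\beta$ as in Lemma 3.2.

Write $h=\nabla\bar f(x_k;\xi_k)$ and $u=u_k$. By (1), the difference quotient in $G_k$ equals $\langle h,u\rangle+r$, where
$$|r|\le\tfrac12L_1t_k\|u\|^2+\frac{2\nu}{t_k}\le t_k\left(\tfrac12L_1\|u\|^2+2\right).$$
Set $H_k=\langle h,u\rangle u$ and $R_k=ru$.

We have $\mathbb E_uH_k=h$. Rotating $h$ onto a coordinate axis gives $\mathbb E_u\|H_k\|^2=(3+(d-1))\|h\|^2\le m\|h\|^2$. Together with (6), this proves (7).

The first three moments of the chi-square variable $\|u\|^2$ are $d$, $d(d+2)$ and $d(d+2)(d+4)$. They are at most $m$, $m^2$ and $m^3$. For any unit vector $e$, the Cauchy–Schwarz and Minkowski inequalities now give
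$$\langle e,\mathbb E_kR_k\rangle=\mathbb E_k[r\langle e,u\rangle]\le(\mathbb E_kr^2)^{1/2}\le t_k\left(\tfrac12L_1m+2\right)=Mt_k,$$
$$\big(\mathbb E_k\|R_k\|^2\big)^{1/2}\le t_k\left(\tfrac12L_1m^{3/2}+2m^{1/2}\right)=\sqrt m\,Mt_k.$$
This proves (8). Since $m$ and $M$ are $O(d)$, Lemma 3.2 yields (10), and (4) gives the tuned bound. $\square$

## C The constant $\Delta$

This appendix is not used in the proofs above. It shows that the dependence on $\Delta$, shared by [1] and this paper, cannot be reduced to a dependence on the initial gap. The reason is that the early, heavily smoothed steps may climb far uphill.

**Proposition C.1.** *Fix $a>0$. For every sufficiently small $\epsilon$ there exist $d$, a factor $\gamma\le\min\{1/2,d^{-a\epsilon^2}\}$, and a bounded, $2$-Lipschitz, $4$-smooth function $f$ on $\mathbb R^d$ with $\min f=0$ and $f(0)=1$, for which the following holds. Deterministic $\mathrm{SLGH_r}$ with $x_1=0$, $t_1=1$ and $\beta=1/4$ needs $\Omega(1/\epsilon^4)$ iterations to reach an $\epsilon$-stationary point.*

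**Proof.** Put $n=\lfloor1/(2a\epsilon^2)\rfloor$, $J=\lfloor n/(64\epsilon^2)\rfloor$ and $\gamma=d^{-1/(2n-1)}$. Then $\gamma$ meets the requirement for large $d$. Call a function $\mathbb R\to[0,\infty)$ *admissible* if it is bounded and $C^2$, with first and second derivatives bounded by $1$ in absolute value. Let $s\sim\mathcal N(0,1)$.

Choose an admissible nonincreasing $\psi$ with $\psi'=-1$ on $[0,n]$. Define $p_1=0$, $p_2=-\frac14\mathbb E\psi'(s)\in(0,\frac14]$, and
$$p_{k+1}=p_k+\tfrac14\quad(2\le k\le n),\qquad p_{k+1}=p_k+\tfrac\epsilon2\quad(k>n).$$
Choose an admissible $\varphi$ that vanishes at some negative point and satisfies
$$\varphi(0)=1,\qquad\varphi'=\tfrac18\ \text{on }[0,p_n],\qquad\varphi'=-2\epsilon\ \text{on }[p_{n+1},p_{n+J}].$$
Such a function exists for small $\epsilon$. The slope has to change by less than $1/4$ across $[p_n,p_{n+1}]$, which has length $1/4$. The rise on $[0,p_n]$ is at least $(n-2)/32$, which exceeds the later fall of at most $\epsilon/2+J\epsilon^2$.

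Let $\rho\ge1$ bound $\varphi$ and $\psi$. For $(y,z)\in\mathbb R\times\mathbb R^{d-1}$, set
$$f(y,z)=w(z)\varphi(y)+(1-w(z))\psi(y),\qquad w(z)=e^{-\|z\|^2/(2\rho^2)}.$$
Then $f$ is bounded, $\min f=0$ and $f(0)=1$. From $\|\nabla w\|\le1/\rho$ and $\|\nabla^2w\|\le1/\rho^2$ we get $\|\nabla f\|\le2$ and $\|\nabla^2f\|\le4$.

Since $f$ is even in $z$, the iterates have the form $x_k=(y_k,0)$, and
$$y_{k+1}=y_k-\tfrac14\mathbb E_s\big[W_k\varphi'(y_k+t_ks)+(1-W_k)\psi'(y_k+t_ks)\big],\qquad W_k=(1+t_k^2/\rho^2)^{-(d-1)/2}.$$
Let $d\to\infty$ with $\epsilon,\varphi,\psi,\rho$ fixed. Then $t_k\to0$ for $k\ge2$. Because $dt_k^2=d^{(2n-2k+1)/(2n-1)}$, we have $W_k\to0$ for $k\le n$ and $W_k\to1$ for $k>n$. By induction, $y_k\to p_k$ for all $k\le n+J$, and hence
$$\|\nabla f(x_k)\|=|\varphi'(y_k)|\to|\varphi'(p_k)|\ge2\epsilon.$$
For large $d$, none of the first $n+J=\Omega(1/\epsilon^4)$ iterates is $\epsilon$-stationary. $\square$
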